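# The Price of One-Shot Decisions in Risk-averse Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse planner selects elements with independent random states in order to maximize the Conditional-Value-at-Risk (CVaR), at level $\alpha$, of a monotone submodular utility. We determine how much is lost by selecting one set in advance instead of adapting to the observed states. As $\alpha\to0$, the worst-case ratio is
$$\Theta\Big(\sqrt{\log(1/\alpha)/\log\log(1/\alpha)}\Big).$$
The upper bound holds under arbitrary prefix-closed constraints, including routing constraints. The lower bound already holds for sensor coverage under a cardinality constraint. Under a matroid constraint, a greedy algorithm attains this ratio with no additive error, in time polynomial in the instance size and $\log(1/\alpha)$. We also show that the risk-averse measures that preserve submodularity are exactly the mixtures of entropic risk measures. For finite mixtures we give an optimal $(1-1/e-\varepsilon)$-approximation whose running time does not depend on the degree of risk aversion.

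## 1 Introduction

Robots are often committed to a plan before their performance is known:

- *Monitoring:* sensors are placed before we learn which ones work.
- *Dispatch:* vehicles are assigned before their travel times are seen.
- *Routing:* a path is fixed before the value of its measurements is revealed.

In each case a feasible set $\mathcal S$ earns a random utility $f(\mathcal S,y)$ that is monotone submodular in $\mathcal S$. If the goal is expected utility, committing in advance costs little. For independent states, the best set earns at least half as much as the best adaptive policy [11].

A risk-averse planner can pay much more. Suppose that ten sensors, each working with probability $1/2$, are available to cover two rooms. Placing five in each room covers $1.94$ rooms on average. Installing them one at a time, and changing rooms as soon as one works, covers $1.99$. Over the worst $5\%$ of outcomes, however, the two averages are $0.98$ and $1.77$.

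This tail average is the CVaR at level $\alpha=0.05$. Zhou and Tokekar [1] studied its maximization by a single set under a matroid constraint. Their guarantee has an additive error proportional to $\Gamma(1/\alpha-1)$, where $\Gamma$ bounds the utility. They proposed removing the dependence on $\alpha$ and extending the approach to routing. We determine how the cost of a one-shot decision depends on $\alpha$, and we show that this dependence disappears for entropic risk. We assume independent states, as both case studies of [1] do.

**Related work.** For general distributions, Maehara [3] ruled out multiplicative approximation of the best CVaR under standard complexity assumptions. The guarantees of [1,2] allow general distributions and are additive. Other work replaces the set by a portfolio of sets [4,5,6], gives exact methods without polynomial running time [7], or approximates the expected utility of a linear objective up to additive error [8].

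The ratio between the adaptive and one-shot optima is called the *adaptivity gap*. For expected submodular utility it is $e/(e-1)$ under matroids [9]. Under prefix-closed constraints, Gupta, Nagarajan and Singla [10] bounded it by 3, and Bradac, Singla and Zuzic [11] showed that it equals 2. Later work treats other classes of utilities, still in expectation [12,13]. We know of no earlier bound for CVaR or entropic risk. Wang and Yu [14] study risk measures that are submodular as functions of the random variable, which is a different property from the one considered here.

Several of our tools are borrowed. As in [10,11], the one-shot solution for general constraints is a path of the optimal decision tree. Our lower bounds on tail probabilities use Cramér's exponential change of measure. Our surrogate is related in spirit to variational bounds for log-supermodular models [15]. We also use continuous greedy and rounding [16,17], the four functions theorem [18], and a representation theorem of Mu, Pomatto, Strack and Tamuz [19].

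**Contributions.**

- We determine the adaptivity gap of CVaR up to an absolute constant, at every risk level (Theorem 1).
- Under a matroid constraint, we attain this ratio against the adaptive optimum in polynomial time, even when $\alpha$ is exponentially small (Algorithm 1).
- We characterize the risk-averse measures that preserve submodularity (Theorem 2). For entropic risk we recover the optimal risk-neutral constants, $1-1/e$ and $2$, at every degree of risk aversion (Theorem 3).

**Organization of the paper.** Section 2 introduces the model and our main tool. Section 3 states the problem and two case studies. Section 4 gives the algorithms and their guarantees, Section 5 gives the tight instance, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Background and Preliminaries

The ground set $\mathcal X$ has $n$ elements. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and $e_i$ for the $i$th unit vector. The vector $y_{\mathcal S}$ agrees with $y$ on $\mathcal S$ and is zero elsewhere.

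### 2.1 Stochastic submodular utilities

We use a finite-state version of the model of [9]. Element $i$ has a random state $y_i\in\{0,\dots,m\}$. The states are independent, with known distributions. The utility is
$$f(\mathcal S,y)=g(y_{\mathcal S}),$$
where $g$ is nondecreasing, $g(0)=0$, and $g(u\vee u')+g(u\wedge u')\le g(u)+g(u')$.

A *profile* is a nondecreasing function $w$ on $\{0,\dots,m\}$ with $w(0)=0$. We write $w'\preceq w$ if $w-w'$ is nondecreasing. For a random state vector $A$, define the profiles
$$w_i^A(j)=\mathbb E\,[g(A\vee je_i)-g(A)],\qquad v_i(j)=g(je_i).$$

**Lemma 1.** *If $A\le A'$, then $w_i^{A'}\preceq w_i^A\preceq v_i$. Moreover, for every $\mathcal S$ and every fixed $y$,*
$$f(\mathcal S,y)\le \mathbb E\,g(A)+\sum_{i\in\mathcal S}w_i^A(y_i).\tag{1}$$

### 2.2 Risk measures

**Conditional Value at Risk [20].** For $\alpha\in(0,1]$ and a bounded random variable $Z\ge0$,
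$$\mathrm{CVaR}_\alpha(Z)=\max_\tau\Big\{\tau-\frac1\alpha\mathbb E(\tau-Z)_+\Big\}=\int_0^\infty\Big(1-\frac{\Pr[Z\le s]}{\alpha}\Big)_+ds.\tag{2}$$

**Entropic risk.** For a risk-aversion parameter $\lambda$,
$$\rho_\lambda(Z)=-\frac1\lambda\ln\mathbb E\,e^{-\lambda Z},\qquad \rho_0(Z)=\mathbb EZ,\qquad \rho_\infty(Z)=\operatorname{ess\,inf}Z.$$
This measure is monotone and is additive over independent summands. It also has the tower property $\rho_\lambda(Z)=\rho_\lambda(\rho_\lambda(Z\mid U))$.

### 2.3 A risk-adjusted surrogate

Both measures can depend on events too rare to sample. We therefore replace each state by a pessimistic one and take ordinary expectations.

**Lemma 2.** *Given $\lambda\in[0,\infty]$, a random state $y_i$ and a profile $w$, one can compute the law of a random state $z$ such that*
$$\mathbb E\,w(z)=\rho_\lambda(w(y_i)),\qquad \mathbb E\,w'(z)\le\rho_\lambda(w'(y_i))\ \text{ for every profile }w'\preceq w.$$

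The *surrogate* of a sequence $i_1,\dots,i_k$, with parameter $\lambda$ and accuracy $\eta\ge0$, is built as follows. Start with $A_0=0$. At step $r$, take a profile $\hat w$ with
$$w_{i_r}^{A_{r-1}}\preceq\hat w\preceq w_{i_r}^{A_{r-1}}+\eta\, v_{i_r}.\tag{3}$$
Let $z_r$ be an independent state given by Lemma 2 for $y_{i_r}$ and $\hat w$. Set
$$A_r=A_{r-1}\vee z_re_{i_r},\qquad h_r=\rho_\lambda(\hat w(y_{i_r})).$$
The *value* of the surrogate is the number $F=\sum_rh_r$. The surrogate is *exact* if $\eta=0$.

**Lemma 3.** *Let $y'_1,\dots,y'_k$ be independent copies of $y_{i_1},\dots,y_{i_k}$. Then*
$$\frac{F}{1+k\eta}\le\mathbb E\,g(A_k)\le F,\qquad \mathbb E\,g(A_k)\le\rho_\lambda\Big(g\big(\textstyle\bigvee_r y'_re_{i_r}\big)\Big).$$

When the elements are distinct, the last quantity is the entropic risk of $f(\{i_1,\dots,i_k\},y)$.

## 3 Problem Formulation and Case Studies

### 3.1 Problem Formulation

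A *constraint* is a nonempty family of sequences of distinct elements that is closed under taking prefixes. A set is *feasible* if some ordering of it is in the family. Examples include matroids, knapsacks, and routes of bounded length from a depot.

A *policy* $\pi$ is a decision tree. Each internal node selects an element and branches on its state. The sequence selected along every path must be feasible. Let $\mathcal S_\pi$ be the selected set. For a risk measure $\rho$, define
$$\mathrm{OPT}=\max_{\mathcal S\text{ feasible}}\rho(f(\mathcal S,y)),\qquad \mathrm{ADAPT}=\max_\pi\rho(f(\mathcal S_\pi,y)).$$
For $\mathrm{CVaR}_\alpha$ and $\rho_\lambda$, a mixture of laws is never better than its best component. Randomized policies therefore add nothing.

**Problem 1.** *For $\rho=\mathrm{CVaR}_\alpha$, determine the worst-case ratio $\mathrm{ADAPT}/\mathrm{OPT}$, and find a feasible set within this ratio of $\mathrm{ADAPT}$.*

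Our algorithms take a loopless matroid $\mathcal I$ through an independence oracle, and $g$ through a value oracle. The input size includes the bit lengths of $\alpha$, the probabilities and the values $v_i(j)$, all assumed rational. Arithmetic, $\exp$, $\ln$ and biased coin flips have unit cost.

### 3.2 Case Studies

Both applications of [1] fit this model.

**Mobility-on-demand.** Elements are vehicle–demand pairs, and a state is one of finitely many levels of arrival efficiency. The function $g$ sums, over the demands, the best efficiency among the assigned vehicles. A partition matroid allows one demand per vehicle.

**Environment monitoring.** Elements are sensor positions, and a binary state records whether the sensor works. The function $g$ is the area seen by the working sensors. At most $M$ positions may be used.

## 4 Algorithm and Analysis

Let $L=\ln(1/\alpha)$, and let $R$ be the least integer with $R\ge25$ and $R^2\ln R\ge L$. Thus $R=\Theta(\sqrt{L/\ln L})$ as $\alpha\to0$. Put
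$$\lambda_1=2R\ln R,\quad\theta_1=1,\qquad\lambda_2=100R,\quad\theta_2=1-R^{-1/2},\qquad\eta_0=\frac1{n(R+1)}.$$

### 4.1 Risk-Adjusted Greedy Algorithm

Write $V_i=v_i(y_i)$ and
$$\ell_i(s)=-\ln\Pr[V_i\le s],\qquad \ell_{\mathcal B}(s)=\sum_{i\in\mathcal B}\ell_i(s).$$
Like the algorithm of [1], ours searches over a scalar and calls a greedy routine for each value. It has four stages.

*a) Initialization (line 1).* We detect the case $\mathrm{ADAPT}=0$ by one linear optimization over the matroid.

*b) Searching for a target (line 2).* We try decreasing targets $t$. At each target we replace $g$ by $g/t$, so the target becomes 1. Call a state *small* if $V_i\le1$, and abbreviate $\ell_i=\ell_i(1)$ and $\ell_{\mathcal B}=\ell_{\mathcal B}(1)$.

*c) Testing the large states (line 3).* We look for $\mathcal S\in\mathcal I$ and $\tau\ge1$ with
$$\int_0^\tau\big(\ell_{\mathcal S}(s\vee1)-L\big)\,ds\ge1.\tag{T1}$$
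For fixed $\tau$ this is a maximum-weight independent set problem. The integral is piecewise linear in $\tau$ and eventually nonincreasing. So only $\tau=1$ and the values $v_i(j)>1$ need to be tried.

*d) Greedy selection (lines 4–10).* If (T1) fails, every $\ell_i$ is finite. Let $\bar y_i$ be $y_i$ conditioned to be small, and define
$$\kappa_i(\lambda;w)=-\ln\mathbb E\,e^{-\lambda w(\bar y_i)}.$$
We make two greedy passes. Each builds a surrogate for the states $\bar y_i$ and freezes it once its value $F$ reaches $R$. Each step adds at most 1 to $F$, so $F\le R+1$. A pass with parameter $\lambda$ succeeds if
$$\ell_{\mathcal S}+\lambda F\ge L+1+2\lambda.\tag{T2}$$

*Designing an oracle.* Each increment $w_i^A(j)-w_i^A(j-1)$ is the mean of a random variable in $[0,d]$, where $d=v_i(j)-v_i(j-1)$. We average $O(\eta^{-2}\log(2nm/\delta))$ samples and add $\eta d/2$. We then take the minimum with the previous estimate, which is initially $d$. By Hoeffding's inequality and Lemma 1, each call preserves (3) for all $i$ with probability at least $1-\delta$. The estimates $\hat w_i$ are always profiles with $\hat w_i\preceq v_i$, and they never increase.

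**Algorithm 1: Risk-Adjusted Greedy**

```
 1  if ℓ_B(0) ≤ L for all B ∈ I then return ∅
 2  for t = t0, t0/2, t0/4, ..., where t0 = Σ_i v_i(m), using g/t in place of g:
 3      if some S ∈ I satisfies (T1) then return S
 4      for c = 1, 2:
 5          S ← ∅; start an empty surrogate (parameter λ_c, accuracy η0)
 6          while some i ∉ S has S ∪ {i} ∈ I:
 7              if F < R: add to S such an i maximizing ℓ_i + θ_c κ_i(λ_c; ŵ_i),
 8                        append it to the surrogate, and update every ŵ
 9              else:     add to S such an i maximizing ℓ_i
10          if (T2) holds with λ = λ_c then return S
```

### 4.2 Performance Analysis

**Theorem 1.** *Let $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1]$.*

*(a) Under every constraint, $\mathrm{ADAPT}\le3000R\cdot\mathrm{OPT}$.*

*(b) Under a matroid constraint, with probability at least $1-\delta$, Algorithm 1 returns a set $\mathcal S$ with*
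$$\mathrm{CVaR}_\alpha(f(\mathcal S,y))\ge\frac{\mathrm{ADAPT}}{6000R}.$$
*Its running time is polynomial in the input size and $\log(1/\delta)$.*

*(c) If $N=\log_2(1/\alpha)\ge16$, there is a coverage instance with a cardinality constraint in which*
$$\mathrm{OPT}\le1,\qquad\mathrm{ADAPT}\ge\tfrac12\Big\lfloor\sqrt{N/(4\log_2N)}\Big\rfloor.$$

Hence the worst-case ratio in Problem 1 is $\Theta(R)$. The set and the policy are judged at the same risk level and under the same constraint. The bound does not depend on $n$, on curvature, or on the range of the utility.

The upper bounds rest on two lemmas. The first says that the two tests are sound.

**Lemma 4.** *Suppose that $\mathcal S$ satisfies (T1), or that it satisfies (T2) for a surrogate built from the states $\bar y_i$ of distinct elements of $\mathcal S$, with accuracy at most $\eta_0$ and value $F\le R+1$. Then $\mathrm{CVaR}_\alpha(f(\mathcal S,y))\ge1-1/e$.*

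The second turns failed tests into a bound on an adaptive policy. Give each internal node of the policy a profile $w\le v_i$, where $i$ is the element selected there. The node *pays* $W=w(y_i)$. For a collection $\mathcal B$ of nodes on one path, let $\ell_{\mathcal B}(s)$ and $\kappa_{\mathcal B}(\lambda)$ be the sums of $\ell_i(s)$ and $\kappa_i(\lambda;w)$ over those nodes.

**Lemma 5.** *Suppose that every path $\mathcal B$ starting at the root satisfies*
$$\int_0^\tau\big(\ell_{\mathcal B}(s\vee1)-L\big)\,ds\le1\quad\text{for all }\tau\ge1,\tag{C1}$$
$$\ell_{\mathcal B}+\kappa_{\mathcal B}(\lambda_1)\le L+1+2\lambda_1,\tag{C2}$$
$$\ell_{\mathcal B}+\min\{\kappa_{\mathcal B}(\lambda_2),100R^{3/2}\}\le L+1+300R.\tag{C3}$$
*Then the total payment $Z$ has $\mathrm{CVaR}_\alpha(Z)\le1820R$.*

The proof also explains the rate. Condition (C2) leaves an excess of order $L/R$ in the logarithm of the tail probability. Letting the policy collect $O(R)$ more utility recovers an amount of order $R\ln R$. These balance when $R^2\ln R$ is of order $L$.

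### 4.3 Removing the Dependence on the Risk Level

Call a functional $\rho$ on bounded random variables a *risk-averse measure* if it depends only on the law, is monotone, and satisfies
$$\rho(0)=0,\qquad\rho(Z+c)=\rho(Z)+c,\qquad\rho(Z)\le\mathbb EZ.$$
It *preserves submodularity* if $\mathcal S\mapsto\rho(f(\mathcal S,y))$ is submodular for every instance of Section 2.1.

**Theorem 2.** *A risk-averse measure preserves submodularity if and only if $\rho=\int\rho_\lambda\,d\beta(\lambda)$ for a probability measure $\beta$ on $[0,\infty]$. If such a measure is positively homogeneous, and in particular if it is coherent, it is a convex combination of the mean and the essential infimum.*

Submodularity alone does not give an efficient algorithm, because estimating $\rho_\lambda$ by direct sampling can take exponentially long. The surrogate lets us optimize $\rho$ without evaluating it.

**Algorithm 2: Risk-Adjusted Continuous Greedy.** Let $\beta$ have finite support, and put $T=\lceil n/\varepsilon\rceil$. We choose $\mathcal B_1,\dots,\mathcal B_T\in\mathcal I$ in turn.

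A *simulation* of rounds $1,\dots,r$ scans $\mathcal B_1,\dots,\mathcal B_r$ in order. It appends each scanned element to a sequence independently with probability $1/T$, allowing repeats. For each $\lambda$ in the support of $\beta$, it maintains a surrogate of this sequence, using the original states and accuracy $\varepsilon/(nT)$. Let $F$ be the $\beta$-average of the surrogate values. Let the *score* $s_i$ be the $\beta$-average of $\rho_\lambda(\hat w_i(y_i))$ for the current estimates.

In round $r$, estimate each $\mathbb Es_i$ from $O((n/\varepsilon)^2\log(nT/\varepsilon))$ simulations of the earlier rounds. Let $\mathcal B_r$ be an independent set of maximum estimated score. Finally, apply swap rounding [17] to $x=\frac1T\sum_r\mathbf 1_{\mathcal B_r}$.

**Theorem 3.** *(a) Let $\rho$ be a finite mixture of entropic measures, and let $0<\varepsilon<1/3$. Under a matroid constraint, Algorithm 2 returns a set whose $\rho$-value is at least $(1-1/e-O(\varepsilon))\,\mathrm{OPT}$ in expectation over the algorithm's coins. Its running time is polynomial in $n$, $m$, $1/\varepsilon$ and the number of terms, and does not depend on the parameters $\lambda$.*

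*(b) For $\rho=\rho_\lambda$ with $\lambda\in[0,\infty]$, and under every constraint, $\mathrm{ADAPT}\le2\,\mathrm{OPT}$.*

The factor $1-1/e$ is optimal for polynomially many value queries, even with deterministic states [21]. The factor 2 is optimal for every finite $\lambda$. To see this, scale down the Bernoulli instances of [11], so that $\rho_\lambda$ approaches the mean.

## 5 A Tight Instance in Environment Monitoring

We prove Theorem 1(c) by enlarging the example from the introduction. Put
$$q=\Big\lfloor\sqrt{N/(4\log_2N)}\Big\rfloor\ge1,\qquad M=\lfloor N(1+1/q)\rfloor.$$
There are $q$ rooms of unit area. Each has $M$ candidate sensors that see exactly that room. Every sensor works with probability $1/2$, and at most $M$ sensors may be selected.

**One-shot selection.** Take any feasible set, and consider the room that receives the most sensors. The other rooms receive at most $M(1-1/q)\le N$ sensors in total. All of these fail with probability at least $2^{-N}=\alpha$. So $\Pr[f\le1]\ge\alpha$, and (2) gives $\mathrm{OPT}\le1$.

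**Adaptive selection.** Install sensors in one room until one works, and then move to the next. Some room stays uncovered only if $M$ fair coins give fewer than $q$ successes. This has probability at most $2^{-M}M^q$. We have
$$N+N/q-1\le M\le2N,\qquad N/q\ge4q\log_2N\ge q\log_2(2N)+2.$$
Hence $2^{-M}M^q\le2^{-N-1}=\alpha/2$, and (2) gives $\mathrm{ADAPT}\ge q/2$. ∎

## 6 Conclusion and Discussion

Under CVaR, a one-shot decision loses a factor $\Theta(\sqrt{\log(1/\alpha)/\log\log(1/\alpha)})$ in the worst case. A greedy algorithm matches this factor under matroid constraints. Under entropic risk, the optimal risk-neutral guarantees hold at every degree of risk aversion.

The constants in Theorem 1 are large, and we have not optimized them. Its lower bound concerns the adaptive benchmark, so it does not exclude better ratios against the best set. For routing and other non-matroid constraints, we prove that a good one-shot plan exists but do not compute it efficiently. Our proofs use both independence and the ordering of the states. Maehara's result [3] shows that efficient algorithms need some restriction on the distribution, and it would be useful to know how much dependence can be allowed.

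## 7 Appendix

**Proof of Lemma 1.** Let $a\le b$ be state vectors. Apply submodularity to $u=a\vee je_i$ and $u'=b\vee(j-1)e_i$. Since $u\vee u'=b\vee je_i$ and $u\wedge u'\ge a\vee(j-1)e_i$,
$$g(b\vee je_i)-g(b\vee(j-1)e_i)\le g(a\vee je_i)-g(a\vee(j-1)e_i).$$
Taking expectations gives the first claim. For (1), start from $g(y_{\mathcal S})\le g(A\vee y_{\mathcal S})$. Insert the coordinates of $y_{\mathcal S}$ one at a time, and apply the first claim to each gain. ∎

**Proof of Lemma 2.** For $\lambda=0$, let $z$ have the law of $y_i$. For $\lambda=\infty$, let $z$ be the least state in the support of $y_i$.

Otherwise put $\varphi(s)=\rho_\lambda(\min\{w(y_i),s\})$ for $s\ge0$. Its right derivative
$$\varphi'(s)=\frac{\Pr[w(y_i)>s]}{\mathbb E\,e^{\lambda(s-w(y_i))_+}}$$
is nonincreasing and lies in $[0,1]$. Let $d_j=w(j)-w(j-1)$. Let $a_j$ be the average of $\varphi'$ over $[w(j-1),w(j)]$, or $\varphi'(w(j))$ if $d_j=0$. Then $1\ge a_1\ge\dots\ge a_m\ge0$, so we can define $z$ by $\Pr[z\ge j]=a_j$. This gives
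$$\mathbb E\,w(z)=\sum_ja_jd_j=\varphi(w(m))=\rho_\lambda(w(y_i)).$$

Now let $J(x)=\rho_\lambda\big(\sum_jx_j\mathbf 1[y_i\ge j]\big)$, with omitted trailing coordinates equal to zero. Every second partial derivative of $J$ is $-\lambda$ times the covariance of two nested events under a tilted law. It is therefore nonpositive. If $w'$ has increments $0\le d'_j\le d_j$, then
$$J(d'_1,\dots,d'_j)-J(d'_1,\dots,d'_{j-1})\ \ge\ J(d_1,\dots,d_{j-1},d'_j)-J(d_1,\dots,d_{j-1})\ \ge\ a_jd'_j.$$
The second inequality holds because the middle expression is concave in $d'_j$, vanishes at $0$, and equals $\varphi(w(j))-\varphi(w(j-1))=a_jd_j$ at $d_j$. Summing over $j$ gives $\rho_\lambda(w'(y_i))\ge\mathbb E\,w'(z)$. ∎

**Proof of Lemma 3.** Step $r$ increases $\mathbb Eg(A)$ by $\mathbb E\,w_{i_r}^{A_{r-1}}(z_r)$, while $h_r=\mathbb E\,\hat w(z_r)$. By (3), $h_r$ exceeds this increase by an amount between $0$ and $\eta\,\mathbb E\,v_{i_r}(z_r)\le\eta\,\mathbb Eg(A_k)$. Summing proves the first claim.

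For the second, let $U_r=\bigvee_{s>r}y'_se_{i_s}$, independent of the surrogate. Put $G_r=\mathbb E[g(A_r\vee U_r)\mid U_r]$. Given $U_r=u$, write $c=\mathbb Eg(A_{r-1}\vee u)$ and $w'=w_{i_r}^{A_{r-1}\vee u}$. Then
$$G_{r-1}=c+w'(y'_r),\qquad G_r=c+\mathbb E\,w'(z_r).$$
Lemma 1 and (3) give $w'\preceq\hat w$, so Lemma 2 gives $\rho_\lambda(G_{r-1}\mid U_r)\ge G_r$. By the tower property,
$$\rho_\lambda(G_0)\ge\rho_\lambda(G_1)\ge\dots\ge G_k=\mathbb Eg(A_k).\qquad∎$$

**Proof of Lemma 4.** Suppose that (T1) holds, and put $\zeta(s)=\ell_{\mathcal S}(s\vee1)-L$. This function is nonincreasing and is constant on $[0,1]$. Since $f(\mathcal S,y)\ge V_i$ for $i\in\mathcal S$, we have $\Pr[f(\mathcal S,y)\le s]\le\alpha e^{-\zeta(s)}$. By (2),
$$\mathrm{CVaR}_\alpha(f(\mathcal S,y))\ge(1-1/e)\int_0^\infty\min\{1,\zeta(s)_+\}\,ds.$$
If $\zeta(1)\ge1$, the interval $[0,1]$ contributes 1 to the integral. Otherwise $\zeta<1$ everywhere, and the integral is at least 1 by (T1).

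Suppose that (T2) holds. Lemma 3 gives $\rho_\lambda(g(\bar y_{\mathcal S}))\ge F-n\eta_0F\ge F-1$. The event $f(\mathcal S,y)\le1$ forces all states in $\mathcal S$ to be small. By Markov's inequality,
$$\Pr[f(\mathcal S,y)\le1]\le e^{-\ell_{\mathcal S}}\,e^{\lambda}\,e^{-\lambda(F-1)}\le\alpha/e.$$
Now apply (2). ∎

**Proof of Lemma 5.** Put $\nu=\frac12\ln R$ and $\sigma=301R$. Since $R\ge25$,
$$1\le\nu\le\min\{\lambda_1,\lambda_2\},\qquad \sigma+36R^{3/2}\le100R^{3/2}.\tag{4}$$
At a given node, write $\kappa(\lambda)=\kappa_i(\lambda;w)$. This function is concave and nondecreasing, with $\kappa(0)=0$.

*Step 1: the payment from a given node onward.* Consider a node reached after the path $\mathcal B_0$. Let $Z'$ be the payment collected from this node onward. We claim that, conditionally on reaching it,
$$\Pr[Z'\le13R]\ge2\exp\big(\ell_{\mathcal B_0}+\min\{\kappa_{\mathcal B_0}(\nu),\sigma\}-\sigma-L\big).\tag{5}$$

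Define a law $Q$ for the remaining states. Each state is conditioned to be small and is then reweighted by $e^{-\lambda W}$. We use $\lambda=\nu$ while the payment collected since the given node is below $8R$, and $\lambda=\lambda_1$ afterwards. Let $\mathcal B_1,\mathcal B_2$ be the nodes visited in these two phases, and let $Z_1,Z_2$ be their payments. Under $Q$ each payment lies in $[0,1]$, so $Z_1\le9R$. The log-likelihood ratio of $Q$ to the true law is
$$\Lambda=\ell_{\mathcal B_1\cup\mathcal B_2}+\kappa_{\mathcal B_1}(\nu)+\kappa_{\mathcal B_2}(\lambda_1)-\nu Z_1-\lambda_1Z_2.$$

At a node of the second phase, the conditional mean of $W$ is $\kappa'(\lambda_1)\le\kappa(\lambda_1)/\lambda_1$. Hence (C2) gives
$$\mathbb E_QZ_2\le(L+1+2\lambda_1)/\lambda_1\le R.$$
At a node of the first phase, with expectations conditional on that node,
$$\kappa(\nu)=\ln\mathbb E_Q\,e^{\nu W}\le(e^\nu-1)\,\mathbb E_QW\le\sqrt R\;\mathbb E_QW.$$
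Hence $\mathbb E_Q\,\kappa_{\mathcal B_1}(\nu)\le9R^{3/2}$. By Markov's inequality, the event
$$\mathcal G=\{Z_2\le4R,\ \ \kappa_{\mathcal B_1}(\nu)\le36R^{3/2}\}$$
has $Q$-probability at least $1/2$.

Take an outcome in $\mathcal G$ of positive $Q$-probability. It has $Z'\le13R$. It also satisfies
$$\Lambda+\ell_{\mathcal B_0}+\min\{\kappa_{\mathcal B_0}(\nu),\sigma\}\le L+1+300R.$$
Indeed, if $Z_1\ge8R$, then $\nu Z_1\ge2\lambda_1$, and the inequality follows from (C2) for the whole path. If $Z_1<8R$, then $\mathcal B_2$ is empty, and the inequality follows from (4) and (C3).

The true probability of $Z'\le13R$ is at least $\mathbb E_Q[e^{-\Lambda}\mathbf 1_{\mathcal G}]$. Since $\sigma\ge1+300R+\ln4$, this proves (5).

*Step 2: a stopping rule.* Fix $\tau\ge1$. Give each node the nonnegative charge $\ell_i-\ell_i(\tau)+\kappa(\nu)$. Let $\mathcal B_0$ be the shortest initial part of the realized path with total charge at least $\sigma$. If there is none, let $\mathcal B_0$ be the whole path. Whether a node belongs to $\mathcal B_0$ is determined before its state is seen.

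Let $Z_0$ be the payment on $\mathcal B_0$. Let $p$ be the probability that $Z-Z_0\le13R$, given the states on $\mathcal B_0$. Put
$$\zeta=\ell_{\mathcal B_0}(\tau)-L,\qquad b=1+\min\{-\zeta,1\}\le2.$$
If the charge reaches $\sigma$, then $\ell_{\mathcal B_0}+\min\{\kappa_{\mathcal B_0}(\nu),\sigma\}\ge\ell_{\mathcal B_0}(\tau)+\sigma$, so (5) gives $p\ge2e^\zeta$. Otherwise $p=1$. In both cases $e^{-\zeta}p\ge b$.

Let $Q_\tau$ be the law that conditions each state on $\mathcal B_0$ to satisfy $V_i\le\tau$. On its support, its likelihood ratio to the true law is $e^\zeta/\alpha$. Put $K=2(\sigma+1)$ and $\tau'=13R+K\tau$. Then
$$\mathbb E(\tau'-Z)_+\ \ge\ \alpha\,\mathbb E_{Q_\tau}\big[e^{-\zeta}p\,(K\tau-Z_0)_+\big]\ \ge\ \alpha\,\mathbb E_{Q_\tau}[\,bK\tau-2Z_0\,].\tag{6}$$
The last inequality holds pointwise. It is trivial when $b<0$, and otherwise follows from $e^{-\zeta}p\ge b$ and $b\le2$.

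*Step 3: the payment before stopping.* Under $Q_\tau$, the conditional mean payment at a node is at most $\mu+\mu'$, where
$$\mu=\mathbb E\,w(\bar y_i),\qquad\mu'=\mathbb E\big[V_i\mathbf 1[V_i>1]\ \big|\ V_i\le\tau\big].$$
Since $\kappa(\nu)\ge\kappa(1)\ge(1-1/e)\mu$, we have $\mu\le\min\{1,2\kappa(\nu)\}$. Also,
$$\mu'=\int_0^\tau\big(1-e^{-(\ell_i(s\vee1)-\ell_i(\tau))}\big)\,ds\le\int_0^\tau\min\{1,\ \ell_i(s\vee1)-\ell_i(\tau)\}\,ds.$$
The nodes of $\mathcal B_0$ other than the last have total charge below $\sigma$. Therefore
$$\sum_{\mathcal B_0}\mu\le2\sigma+1\le K,\qquad\sum_{\mathcal B_0}\mu'\le(\sigma+1)\tau.$$
Condition (C1) gives the further bound $0\le\sum_{\mathcal B_0}\mu'\le1-\tau\zeta$. Combining the two bounds on this sum,
$$2\sum_{\mathcal B_0}\mu'\le K\min\{\tau,1-\tau\zeta\}\le K\big(1+\tau(b-1)\big).$$

We have $\mathbb E_{Q_\tau}Z_0\le\mathbb E_{Q_\tau}\sum_{\mathcal B_0}(\mu+\mu')$. Substituting in (6), the terms in $b$ cancel, and we get $\mathbb E(\tau'-Z)_+\ge\alpha(K\tau-3K)$. Hence
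$$\tau'-\frac1\alpha\mathbb E(\tau'-Z)_+\le13R+3K\le1820R.$$
As $\tau$ ranges over $[1,\infty)$, this covers every $\tau'\ge13R+K$. For smaller $\tau'$ the left side is at most $\tau'$. The lemma follows from (2). ∎

**Proof of Theorem 1.** Part (c) was proved in Section 5. For the other parts, note that $\lambda_1(R-2)\ge L+1$. So a surrogate with parameter $\lambda_1$ that fails (T2) has $F<R$ and is never frozen.

*Part (a).* Fix a policy and any $t>\mathrm{OPT}/(1-1/e)$, and rescale so that $t=1$. By Lemma 4, no feasible set passes either test. In particular, (C1) holds, and $\ell_i$ is finite for every element in the tree.

Along each path, build two exact surrogates $A^1,A^2$ for the states $\bar y_i$, with parameters $\lambda_1,\lambda_2$. Freeze each one when its value reaches $R$. Give a node selecting $i$ the profile $\min\{w_i^{A^1},w_i^{A^2}\}$, using the surrogates built before that node.

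After any path $\mathcal B$, the two values $F_1,F_2$ satisfy
$$\ell_{\mathcal B}+\lambda_cF_c<L+1+2\lambda_c.$$
If surrogate $c$ is not frozen, then $\lambda_cF_c\ge\kappa_{\mathcal B}(\lambda_c)$. If the second is frozen, then $\lambda_2F_2\ge100R^2$. These facts give (C2) and (C3).

At each leaf, apply (1) to $A=A^1\vee A^2$, formed from independent copies of the surrogates of that leaf. We have $\mathbb Eg(A)\le F_1+F_2\le2R+2$. By Lemma 1, $w_i^A$ is at most the profile of the node on this path that selects $i$. Thus $f(\mathcal S_\pi,y)\le2R+2+Z$ for every $y$. In the original units, Lemma 5 yields
$$\mathrm{ADAPT}\le1823\,R\,t.\tag{7}$$
Letting $t$ decrease to $\mathrm{OPT}/(1-1/e)$ proves (a).

*Part (b): approximation ratio.* Assume that all oracle calls are accurate. We show that (7) holds for every target $t$ at which the algorithm does not return. Failure of line 3 gives (C1) for every $\mathcal B\in\mathcal I$.

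Consider pass $c$. Call the quantity maximized in line 7 or 9 the *priority* of an element. Priorities are nonnegative and never increase. The priorities of the selected elements, taken at their times of selection, sum to $\ell_{\mathcal S}+\theta_c\lambda_cF$.

This sum is at least the total final priority of any $\mathcal B\in\mathcal I$. To see this, list $\mathcal B$ in order of decreasing final priority. By the exchange axiom, one of its first $r$ elements is available at greedy step $r$. So the $r$th selected priority is at least the $r$th in the list.

The pass fails (T2). If it ends with $F<R$, then
$$\ell_{\mathcal B}+\theta_c\sum_{i\in\mathcal B}\kappa_i(\lambda_c;\hat w_i)\le L+1+2\lambda_c.\tag{8}$$
If it ends with $F\ge R$, then $c=2$ and
$$\ell_{\mathcal B}\le L+1+2\lambda_2-(1-\theta_2)\lambda_2R=L+1+200R-100R^{3/2}.\tag{9}$$

Let $A$ be the coordinatewise maximum of the two final surrogates. In any policy, give each node selecting $i$ the profile $w_i^A$. This is at most the final $\hat w_i$ of either pass. So (8) with $c=1$ gives (C2). Condition (C3) follows either from (9), or from (8) with $c=2$ and the inequality
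$$\min\{\kappa,100R^{3/2}\}\le\theta_2\kappa+100R.$$
As in part (a), inequality (1) and Lemma 5 now give (7).

Suppose that the algorithm returns at target $t$. By Lemma 4, its output has CVaR at least $(1-1/e)t$. If $t=t_0$, then $\mathrm{ADAPT}\le t$, because $f\le t_0$. Otherwise the target $2t$ failed, and $\mathrm{ADAPT}\le3646Rt$. Both cases give the stated ratio.

Suppose instead that the algorithm returns in line 1. For any policy, conditioning each selected state on $V_i=0$ has likelihood ratio at most $e^L$. So all selected $V_i$ vanish with probability at least $\alpha$. On this event $f=0$, by (1) with $A=0$. Hence $\mathrm{ADAPT}=0$.

*Part (b): running time.* If line 1 does not return, then $\Delta=\max_{\mathcal B\in\mathcal I}\ell_{\mathcal B}(0)-L$ is positive. Let $v_{\min}$ be the least positive value $v_i(j)$ in the original units. Once $t<v_{\min}\min\{1,\Delta\}$, test (T1) succeeds with $\tau=v_{\min}/t$.

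Either $\Delta=\infty$, or $e^\Delta>1$ is a rational number of polynomial bit length. So only polynomially many targets are tried. Each uses $O(nm)$ linear optimizations over the matroid and at most $2n$ oracle calls of accuracy $\eta_0$. Dividing $\delta$ among all calls completes the proof. ∎

**Proof of Theorem 2.** *Sufficiency.* It is enough to treat $\rho_\lambda$ for $0<\lambda<\infty$, since limits and mixtures preserve submodularity.

The four functions theorem [18] concerns nonnegative functions $p_1,\dots,p_4$ on a finite distributive lattice. It states that if $p_1(u)p_2(u')\le p_3(u\vee u')p_4(u\wedge u')$ for all $u,u'$, then $(\sum p_1)(\sum p_2)\le(\sum p_3)(\sum p_4)$.

Put $p_{\mathcal S}(u)=\Pr[y_{\mathcal S}=u]\,e^{-\lambda g(u)}$. We claim that
$$p_{\mathcal S}(u)\,p_{\mathcal T}(u')\le p_{\mathcal S\cup\mathcal T}(u\vee u')\,p_{\mathcal S\cap\mathcal T}(u\wedge u').$$
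If the left side is positive, then $u$ vanishes outside $\mathcal S$ and $u'$ vanishes outside $\mathcal T$. By independence, the probability factors on the two sides then agree coordinate by coordinate. Submodularity of $g$ handles the exponential factors.

Since $\sum_up_{\mathcal S}(u)=\mathbb E\,e^{-\lambda f(\mathcal S,y)}$, applying the four functions theorem and taking logarithms proves submodularity.

*Necessity.* Let $Z_1,Z_2\ge0$ be independent and finitely supported, and let $c\ge Z_2$ be a constant. Consider two demands and three vehicles. Vehicle 1 serves the first demand with efficiency $Z_1$. Vehicles 2 and 3 serve the second with efficiencies $Z_2$ and $c$. The marginal values of vehicle 1 over the sets $\emptyset\subset\{2\}\subset\{2,3\}$ are
$$\rho(Z_1),\qquad\rho(Z_1+Z_2)-\rho(Z_2),\qquad\rho(Z_1).$$
Submodularity makes this list nonincreasing. Hence $\rho(Z_1+Z_2)=\rho(Z_1)+\rho(Z_2)$.

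Monotonicity and translation make $\rho$ continuous in the supremum norm. By shifting and discretizing, additivity extends to all bounded independent pairs.

Theorem 1 of [19] applies to any law-invariant monotone functional on bounded random variables that fixes constants and is additive over independent sums. It states that such a functional equals $\int\rho_\lambda\,d\beta(\lambda)$ for a probability measure $\beta$ on $[-\infty,\infty]$. Here $\rho_{-\infty}$ is the essential supremum.

Let $Z$ be Bernoulli with mean $p\in(0,1)$. Then
$$p\ \ge\ \frac{\rho(cZ)}c\ \ge\ \int_{\lambda<0}\rho_{c\lambda}(Z)\,d\beta(\lambda)\ \longrightarrow\ \beta([-\infty,0))\qquad(c\to\infty).$$
As $p$ is arbitrary, $\beta$ is supported on $[0,\infty]$.

Finally, suppose that $\rho$ is positively homogeneous. Letting $c\to\infty$ in $\rho(Z)=\int\rho_{c\lambda}(Z)\,d\beta(\lambda)$ gives
$$\rho(Z)=\beta(\{0\})\,\mathbb EZ+(1-\beta(\{0\}))\operatorname{ess\,inf}Z.\qquad∎$$

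**Proof of Theorem 3.** *Part (a).* Write $\Phi(\mathcal S)=\rho(f(\mathcal S,y))$, and let $\mathcal O$ be optimal. Run the oracle so that all calls within one simulation are accurate with probability at least $1-\varepsilon/(nT)$. All sample sizes are then polynomial and independent of the parameters $\lambda$.

Every score lies in $[0,\Phi(\{i\})]\subseteq[0,\mathrm{OPT}]$, even if the oracle errs. By Hoeffding's inequality, with probability at least $1-\varepsilon$ all estimated mean scores have error at most $\varepsilon\,\mathrm{OPT}/n$. Fix sets $\mathcal B_1,\dots,\mathcal B_T$ chosen on this event. Let $u_r$ be the mean of $F$ after $r$ rounds of a fresh simulation.

When the oracle is accurate, (1), Lemma 3 and additivity of each $\rho_\lambda$ give $\mathrm{OPT}\le F+\sum_{i\in\mathcal O}s_i$. So, at the start of round $r$,
$$\sum_{i\in\mathcal B_r}\mathbb Es_i\ \ge\ \sum_{i\in\mathcal O}\mathbb Es_i-2\varepsilon\,\mathrm{OPT}\ \ge\ (1-3\varepsilon)\,\mathrm{OPT}-u_{r-1}.$$
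Each $i\in\mathcal B_r$ is the first element appended in round $r$ with probability at least $(1-\varepsilon)/T$, independently of earlier rounds. It then adds $s_i$ to $F$, and $F$ never decreases. Therefore
$$u_r-u_{r-1}\ge\frac{1-\varepsilon}T\big((1-3\varepsilon)\,\mathrm{OPT}-u_{r-1}\big).$$
It follows that $u_T\ge(1-1/e-O(\varepsilon))\,\mathrm{OPT}$.

Form a new instance with $T$ independent copies of each element, in which $g$ is applied to the largest selected state of each element. This utility is again monotone and satisfies the lattice inequality of Section 2.1. By Theorem 2, its $\rho$-value $\bar\Phi$ is a submodular set function.

A full simulation selects a set $\mathcal U$ of at most $nT$ copies. When the oracle is accurate, Lemma 3 gives $F\le(1+\varepsilon)\bar\Phi(\mathcal U)$. In all cases $F\le nT\cdot\mathrm{OPT}$. Hence
$$(1+\varepsilon)\,\mathbb E\,\bar\Phi(\mathcal U)\ge u_T-\varepsilon\,\mathrm{OPT}.$$

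The numbers $N_i$ of selected copies are independent, with means $x_i\le1$. Given the other elements, $N_i$ copies of $i$ add at most $N_i$ times the marginal value of one copy. So replacing $N_i$ by a Bernoulli variable of mean $x_i$ cannot decrease the expectation. Doing this for each $i$ gives
$$\mathbb E\,\bar\Phi(\mathcal U)\le\mathbb E\,\Phi(\mathcal S_x),$$
where $\mathcal S_x$ contains each $i$ independently with probability $x_i$.

Swap rounding [17] runs in polynomial time and does not query the objective. It returns $\mathcal S\in\mathcal I$ with $\mathbb E\,\Phi(\mathcal S)\ge\mathbb E\,\Phi(\mathcal S_x)$ for every monotone submodular $\Phi$. By Theorem 2, this applies to our $\Phi$ and proves (a).

*Part (b).* Let $0<\lambda<\infty$. Along each path of a policy, build the exact surrogate for the original states. Put $W_r=w_{i_r}^{A_{r-1}}(y_{i_r})$. At every leaf, Lemma 3 gives $F=\sum_rh_r\le\mathrm{OPT}$. Lemma 1 then gives
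$$f(\mathcal S_\pi,y)\le F+\sum_rW_r\le2\,\mathrm{OPT}+\sum_r(W_r-h_r).$$
By the definition of $h_r$, each factor $e^{-\lambda(W_r-h_r)}$ has conditional mean 1. Thus
$$\mathbb E\,e^{-\lambda f(\mathcal S_\pi,y)}\ge e^{-2\lambda\,\mathrm{OPT}},$$
which is the claim. The cases $\lambda=0$ and $\lambda=\infty$ follow by taking limits. ∎
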